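# OnGrad: Kernelized Gradient Estimation That Stays Accurate on Adaptive Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

The OptEx framework of Shu et al. predicts a gradient from $n$ earlier ones by running the same scalar Gaussian process regression in each of $d$ coordinates. The coordinates of a real gradient field are not independent, so we ask what this shortcut costs when the objective is an isotropic Gaussian process. On inputs fixed in advance, it costs nothing as $d\to\infty$. On inputs that depend on the observed gradients, the cost is unbounded. For the RBF prior, the worst-case ratio of squared error to reported variance is $\Theta(n^2)$ with exact gradients, and $\Theta(n)$ with noisy gradients on a bounded domain. Two rounds of parallel queries attain both rates, and the second failure persists for every separable kernel. We then introduce *Onsager-corrected gradient estimation* (OnGrad), which processes each new gradient in $O(nd+n^2)$ operations, as the separable estimator does. On every adaptive history, its squared error is within a factor $1+O(n^3/d)$ of the Bayes error, with an absolute constant and no condition on the spacing of the inputs.

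## 1 Introduction

A cheap and accurate prediction of the next gradient lets an optimizer look ahead. OptEx [1] uses such predictions to guess several future iterates and evaluate their gradients in parallel. It makes the predictions affordable with a *separable kernel*, which treats the partial derivatives of the objective $F$ as independent copies of one Gaussian process. Under that model, [1, Thm. 1] bounds the squared prediction error by about $d$ times the scalar posterior variance.

The model can only be an approximation, since it forces $F$ to be affine (Prop. 3.1). Under the usual RBF and Matérn priors on $F$, the covariance of two gradients is a multiple of the identity plus a matrix of rank one. In high dimension the rank-one part looks negligible. However, it points along the difference of the two inputs, and an optimizer builds those differences out of the gradients. This raises our question: *is the separable estimator still accurate on a history that was generated from the gradients it contains?*

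We show that it is not, and we determine the order of its worst-case error (Sec. 5.2). The exact posterior would solve the problem, but the direct method of [3] needs $O(n^2d+n^6)$ operations. We instead isolate the part of the exact posterior that adaptivity amplifies, and compute it with one extra projection per gradient (Sec. 4). The remainder is bounded independently of $d$ (Sec. 5.1).

Our contributions are the following.

- We give *matching upper and lower bounds* on the overconfidence of the separable estimator under the RBF prior.
- We show that *every linear combination of the observed gradients* can miss 14% of the prior variance while the Bayes error is arbitrarily small. Tuning the kernel therefore cannot help.
- We give *an estimator with the separable cost and asymptotically Bayes-optimal error on all adaptive histories*. To our knowledge it is the first with both properties.

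## 2 Related Work

**Gaussian Processes with Gradient Observations.** Conditioning on $n$ gradients [2] costs $O(n^3d^3)$ if done naively. The closest earlier algorithm, due to de Roos, Gessner and Hennig [3], uses the low-rank structure above to reach $O(n^2d+n^6)$. Iterative solvers need $O(n^2d)$ operations per iteration [3, 4], and their iteration counts depend on conditioning. Seung and Katzfuss [5, 6] reduce gradient observations to a few directional derivatives. Splitting gradients along and across the span of the inputs is familiar from this literature and from [9]. *We split each gradient along the span as it stood when that gradient arrived. This processes the whole history in $O(n^2d+n^3)$ operations, with an error bound free of condition numbers.*

**Estimation from Adaptive Data.** Reusing a Gaussian object in an iteration creates a reaction, or Onsager, term. We borrow this idea and the associated conditioning argument from approximate message passing [7, 8]. Lu [10] uses such conditioning to simulate iterations on random matrices cheaply. Benning and Döring [9] use it to derive deterministic limits for gradient methods on isotropic Gaussian fields. Lattimore [11] shows that adaptivity widens frequentist confidence intervals in kernel regression. *A correctly specified Bayesian posterior is immune to adaptivity. We quantify how adaptivity amplifies a misspecification that is otherwise negligible.*

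## 3 Problem Setup

A *strategy* queries $\theta_1,\dots,\theta_n\in\mathbb R^d$ and observes $g_j=\nabla F(\theta_j)+\sigma\xi_j$. Let $\mathcal F_j$ be generated by $g_1,\dots,g_j$ and an independent random seed. Each $\theta_j$ is $\mathcal F_{j-1}$-measurable, which includes rounds of parallel queries. The strategy then names an $\mathcal F_n$-measurable *target* $\theta$. If $\sigma=0$, we require these $n+1$ points to be distinct.

For a scalar kernel $k$, let $A=[k(\theta_i,\theta_l)]_{i,l\le n}+\sigma^2I$ and $\mathbf k(\theta)=[k(\theta,\theta_i)]_{i\le n}$. The separable estimator of [1, Prop. 4.1] and its reported variance are
$$\mu_n(\theta)=\sum_i w_i(\theta)g_i,\qquad s_n^2(\theta)=k(\theta,\theta)-\mathbf k(\theta)^\top w(\theta),\qquad w(\theta)=A^{-1}\mathbf k(\theta).$$
They describe the exact posterior if $\nabla F\sim\mathcal{GP}(0,kI)$. That hypothesis is degenerate.

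**Proposition 3.1.** *If $d\ge2$, $F$ is continuously differentiable and $\nabla F\sim\mathcal{GP}(0,kI)$, then $F$ is affine almost surely.*

The proof is in Appx. A.1. We therefore put the prior on $F$ itself:
$$\operatorname{Cov}(F(\theta),F(\theta'))=\int e^{-r\|\theta-\theta'\|^2/2}\,\pi(dr).\tag{1}$$
Here $\pi$ is a finite measure on $(0,\infty)$ with $\kappa=\int r\,\pi(dr)\in(0,\infty)$. This covers the RBF prior, for which we take $\pi=\delta_1$, and Matérn priors of smoothness above one. The gradient has covariance
$$K(\theta,\theta')=k(\theta,\theta')I-\tilde k(\theta,\theta')(\theta-\theta')(\theta-\theta')^\top,\tag{2}$$
where $k$ and $\tilde k$ are the integral (1) with extra factors $r$ and $r^2$ respectively. The second term is zero at $\theta=\theta'$. From now on, $\mu_n$ and $s_n$ use this $k$. For the RBF prior, $k=\tilde k=e^{-\|\theta-\theta'\|^2/2}$.

We write $m_n(\cdot)=\mathbb E[\nabla F(\cdot)\mid\mathcal F_n]$ for the exact posterior mean. The *inflation* of an $\mathcal F_n$-measurable estimator $\hat\mu$ is
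$$\mathcal I(\hat\mu)=\mathbb E\left[\frac{\|\nabla F(\theta)-\hat\mu(\theta)\|^2}{d\,s_n^2(\theta)}\right].$$
The separable model predicts $\mathcal I(\mu_n)=1$.

## 4 The OnGrad Estimator

### 4.1 Projected Updates

OnGrad keeps two vectors $\alpha_i,\beta_i\in\mathbb R^d$ for each input and predicts
$$\nu_n(\theta)=\sum_{i\le n}k(\theta,\theta_i)\beta_i+o_n(\theta),\qquad o_n(\theta)=-\sum_{i\le n}\tilde k(\theta,\theta_i)\langle\theta-\theta_i,\alpha_i\rangle(\theta-\theta_i).$$
The separable estimator has this form with $\alpha=0$. The exact posterior mean has it with $\alpha=\beta$ solving a system of size $nd$. Algo. 1 avoids that system.

> **Algorithm 1: OnGrad.** Start from $\nu_0=0$. When $(\theta_j,g_j)$ arrives:
>
> 1. Compute $w(\theta_j)$ from the first $j-1$ inputs. Set $c=(-w(\theta_j),1)\in\mathbb R^j$ and $\ell_j^2=s_{j-1}^2(\theta_j)+\sigma^2$.
> 2. Set $z_j=(g_j-\nu_{j-1}(\theta_j))/\ell_j^2$.
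> 3. Let $P_j$ project onto the orthogonal complement of $V_j=\operatorname{span}\{\theta_i-\theta_1:i\le j\}$.
> 4. Set $\alpha_j=\beta_j=0$. For all $i\le j$, update $\beta_i\leftarrow\beta_i+c_iz_j$ and $\alpha_i\leftarrow\alpha_i+c_iP_jz_j$.

We maintain a Cholesky factor of $A$ and an orthonormal basis of $V_j$. Each update then takes $O(nd+n^2)$ arithmetic operations and each prediction takes $O(nd)$, together with $O(n)$ kernel evaluations.

### 4.2 The Onsager Term

The next identity describes what the algorithm does. It subtracts $o_n$ from the data, runs the separable regression, and adds $o_n$ back at the target.

**Proposition 4.1.** *For every $\theta$,*
$$\nu_n(\theta)=\mu_n(\theta)+o_n(\theta)-\sum_iw_i(\theta)\,o_n(\theta_i).$$
*In particular, $\nu_n(\theta)-\mu_n(\theta)\in\operatorname{span}\{\theta_i-\theta:i\le n\}$.*

The proof is in Appx. A.1. The correction depends on the products $\langle\theta-\theta_i,\alpha_i\rangle$. For fixed inputs these have order one as $d\to\infty$. For inputs aligned with the gradients they can have order $\sqrt d$, which is the size of a whole gradient.

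## 5 Theoretical Results

All results below use two assumptions.

**Assumption 1.** The vectors $\xi_j\sim\mathcal N(0,I)$ are independent of one another and of $F$, and $\sigma\ge0$.

**Assumption 2.** $F$ is a centered Gaussian process with covariance (1) and continuously differentiable paths.

We also define
$$\lambda_n=\min\{22(n+1),\;2+2\ln(2+4n\kappa/\sigma^2)\},$$
where the second entry is infinite if $\sigma=0$.

### 5.1 Gradient Estimation Analysis

**Theorem 1 (Distance to the Exact Posterior).** *For every strategy and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\nu_n(\theta)-m_n(\theta)\|^2\le\lambda_n\big(n^2+3\ln(1/\delta)\big)\,s_n^2(\theta)\qquad\text{for all }\theta\in\mathbb R^d.$$

The proof is in Appx. A.2. The bound does not involve $d$. It is proportional to $s_n^2(\theta)$, so it remains informative when small steps make $A$ nearly singular. Because it holds at all points at once, it covers an entire sequence of OptEx proxy updates.

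**Corollary 1 (Calibration and Optimality).** *For every strategy and every estimator $\hat\mu$,*
$$\mathcal I(\hat\mu)\ge1-\frac nd,\qquad\qquad \mathcal I(\nu_n)\le1+\frac{\lambda_n\,n(n+1)}{2d}.$$
*Moreover, let $L=\ln(2/\delta)$. With probability at least $1-\delta$, the error at the target satisfies*
$$\|\nabla F(\theta)-\nu_n(\theta)\|^2\le\Big(d+2\sqrt{dL}+2L+\lambda_n(n^2+n+3L)\Big)s_n^2(\theta).$$

Thus OnGrad is asymptotically Bayes-optimal when $d\gg n^3$. At a fixed positive noise level, $d\gg n^2\ln n$ suffices. In these regimes the variance reported by the separable model is correct, and only its mean needs repair.

### 5.2 Adaptivity Analysis

We now turn to the uncorrected estimator.

**Theorem 2 (Upper Bound).**

1. *If the inputs and the target are fixed in advance, then $\mathcal I(\mu_n)\le1+\lambda_nn/d$.*
2. *For every strategy, $\mathcal I(\mu_n)\le1+2\lambda_nn$.*
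3. *Under the RBF prior with $\sigma>0$, if the inputs and the target have norm at most $R$, then $\mathcal I(\mu_n)\le C(1+R^2)(1+\sigma^{-2})\,n$ for an absolute constant $C$.*

The proof is in Appx. A.3. Adaptivity removes the factor $1/d$ from the first bound. The next two theorems show that this loss occurs.

**Theorem 3 (Lower Bound with Exact Gradients).** *Under the RBF prior with $\sigma=0$ and $d\ge n\ge3$, the supremum of $\mathcal I(\mu_n)$ over strategies with two rounds of queries is at least $\lfloor n/3\rfloor^2/3$.*

The proof is in Appx. A.4. It uses closely spaced inputs, so the absolute error is small. Our second example has a large absolute error. In it, $N$ workers each take one gradient step with a common momentum vector $u=\mathbf e_{N+1}$, and the target is their average:
$$\theta_i=\mathbf e_i,\qquad\theta_{N+i}=\theta_i+u-g_i/\sqrt d\quad(i\le N),\qquad\theta=\frac1N\sum_{i\le N}\theta_{N+i}.\tag{3}$$
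Here $\mathbf e_i$ is the $i$th coordinate vector and $n=2N$.

**Theorem 4 (Lower Bound for Every Separable Kernel).** *Take the RBF prior and any $\sigma\ge0$. There are $N_0$ and $C$, depending only on $\sigma$, such that for each $N\ge N_0$ the strategy (3) satisfies, with probability tending to one as $d\to\infty$,*
$$\min_{w\in\mathbb R^n}\Big\|\nabla F(\theta)-\sum_iw_ig_i\Big\|^2\ge0.14\,d,$$
*while $s_n^2(\theta)\le C/N$ and $\|\nabla F(\theta)-\nu_n(\theta)\|^2\le Cd/N$.*

The proof is in Appx. A.5. The minimum covers every scalar kernel, every noise parameter and every choice of local history, even if they are chosen after seeing $\nabla F(\theta)$. Together, Thms. 2–4 determine the worst case.

**Corollary 2 (Price of Adaptivity).** *Take the RBF prior, large even $n$, and $d$ sufficiently large in terms of $n$ and $\sigma$. The supremum of $\mathcal I(\mu_n)$ over strategies is $\Theta(n^2)$ if $\sigma=0$. It is $\Theta(n)$ if $\sigma>0$ is fixed and the strategies stay in a ball of fixed radius $R\ge2+\sigma$.*

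## 6 A Worked Example

The effect already appears in the first step of gradient descent. Take the RBF prior, $\sigma=0$, $\theta_1=0$ and $\theta=-hg_1/\|g_1\|$. By (2),
$$\mu_1(\theta)=e^{-h^2/2}g_1,\qquad\nu_1(\theta)=m_1(\theta)=(1-h^2)e^{-h^2/2}g_1,\qquad s_1^2(\theta)=1-e^{-h^2}.$$
Adding the squared bias to the Bayes error in Cor. 1 gives $\mathcal I(\mu_1)\to1+h^4/(e^{h^2}-1)$ as $d\to\infty$. This is about $1.58$ at $h=1$. For $h>1$, the separable prediction points in the opposite direction to the posterior mean.

## 7 Conclusion

The separable kernel is harmless on fixed inputs in high dimension, but two rounds of adaptive queries can make it arbitrarily overconfident. One projection per gradient removes the problem at the same order of cost.

Our guarantee has two limitations. It needs $d$ to be large compared with $n$. It also needs the estimator to see every gradient that influenced the inputs, so it does not cover a sliding window. We have run no experiments, and we do not claim that a typical OptEx trajectory approaches the worst case.

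## Appendix A: Proofs

### A.1 Proofs of Propositions 3.1 and 4.1

*Proof of Prop. 3.1.* For $a\ne b$, consider the mixed difference
$$F(\theta+t\mathbf e_a+t'\mathbf e_b)-F(\theta+t\mathbf e_a)-F(\theta+t'\mathbf e_b)+F(\theta).$$
It is a linear functional of $\partial_aF$ alone, and also of $\partial_bF$ alone. It is therefore centered and independent of itself, so it vanishes almost surely. By continuity, $\partial_aF$ is constant along $\mathbf e_b$. All partial derivatives have the same law, and every $b$ has some $a\ne b$. Hence each partial derivative is constant along every axis. ∎

*Proof of Prop. 4.1.* It suffices to show that $(A\beta)_i=g_i-o_j(\theta_i)$ for all $i\le j$ after step $j$. We use induction on $j$.

The increments of $\alpha$ at step $j$ are orthogonal to every $\theta_i-\theta_l$ with $i,l\le j$. Hence $o_j(\theta_i)=o_{j-1}(\theta_i)$ for $i\le j$. Also $Ac=(0,\dots,0,\ell_j^2)^\top$, so the rows $i<j$ of $A\beta$ do not change. Row $j$ becomes
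$$\sum_{i<j}k(\theta_j,\theta_i)\beta_i^{\rm old}+\ell_j^2z_j=g_j-o_{j-1}(\theta_j).\qquad∎$$

### A.2 Proofs of Theorem 1 and Corollary 1

We need three lemmas. The first is an inequality of Turán type [12], and closely related Gaussian-weighted bounds appear in [13]. We give a direct proof.

**Lemma A.1 (Exponential Sums).** *Let $t\sim\mathcal N(0,1)$, and let $p$ be a complex linear combination of $N$ functions $e^{\mathrm iyt}$ with real $y$. Then $\mathbb E[t^2|p(t)|^2]\le22N\,\mathbb E|p(t)|^2$.*

*Proof.* We may assume that the frequencies are distinct. Let $U$ be the span of the exponentials in Gaussian $L^2$, and let $\Pi$ be the orthogonal projection onto $U$. The derivative $\partial$ preserves $U$; call its restriction $B$. Gaussian integration by parts gives $\partial^*=t-\partial$ and $\|\partial^*p\|^2=\|\partial p\|^2+\|p\|^2$. Summing over an orthonormal basis of $U$ yields
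$$\|B^*\|_{\rm F}^2+\|(1-\Pi)\partial^*|_U\|_{\rm F}^2=\|B\|_{\rm F}^2+N.$$
Thus $\|(1-\Pi)tp\|^2=\|(1-\Pi)\partial^*p\|^2\le N\|p\|^2$. Since $\Pi tp=(B+B^*)p$, it remains to show that $b=\|B+B^*\|$ satisfies $b^2\le21N$.

The operator $e^{xB}$ is translation by $x$. Differentiating $\|e^{xB}p\|^2$ in $x$ shows that $\|e^{xB}\|\le e^{|x|b/2}$. Now let $p$ be a unit eigenvector of $B+B^*$ with eigenvalue $x=\pm b$, so that $\mathbb E[t|p(t)|^2]=x$. Jensen's inequality gives
$$\|e^{xB}p\|^2=\mathbb E\big[|p(t)|^2e^{xt-x^2/2}\big]\ge e^{b^2/2}.$$

Put $T=e^{xB/(8N)}$. Its eigenvalues $\zeta_1,\dots,\zeta_N$ have modulus one, and $\|T\|\le e^{b^2/(16N)}$. Newton interpolation and the Cayley–Hamilton theorem give
$$T^{8N}=\sum_{j<N}h_{8N-j}(\zeta_1,\dots,\zeta_{j+1})\prod_{i\le j}(T-\zeta_i).$$
Here $h_{8N-j}$ is the complete homogeneous symmetric polynomial, which has $\binom{8N}j$ monomials. Therefore
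$$e^{b^2/4}\le\|T^{8N}\|\le(1+\|T\|)^N\sum_{j<N}\binom{8N}{j}\le(16e)^Ne^{b^2/16}.$$
This gives $b^2\le\frac{16}3\ln(16e)\,N<21N$. ∎

Let $\mathcal H$ be the Gaussian Hilbert space spanned by $F$ and the noise, and write $W(h)$ for the realized value of $h\in\mathcal H$. Define linear maps from $\mathbb R^d$ to $\mathcal H$ by
$$D_\theta v=\langle\nabla F(\theta),v\rangle,\qquad O_iv=D_{\theta_i}v+\sigma\langle\xi_i,v\rangle,\qquad R_\theta=D_\theta-\sum_{i\le n}w_i(\theta)O_i.$$
The points are treated as fixed parameters in these definitions. Thus $D_\theta^*O_i=K(\theta,\theta_i)$ and $O_i^*O_l=K(\theta_i,\theta_l)+\sigma^2\delta_{il}I$. Let $\mathcal S_j$ be the sum of the ranges of $O_1,\dots,O_j$.

**Lemma A.2 (Residual Operator).** *Let $V=\operatorname{span}\{\theta_i-\theta:i\le n\}$ and $s=s_n(\theta)$.*

1. *If $v\perp V$, then $R_\theta v\perp\mathcal S_n$ and $R_\theta^*R_\theta v=s^2v$.*
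2. *$\|R_\theta\|^2\le\lambda_ns^2$.*
3. *If $\sigma>0$, then $\sigma^2\|w\|^2\le s^2$ and $\kappa(1+\|w\|_1)^2\le(2+4n\kappa/\sigma^2)s^2$.*

*Proof.* For $v\perp V$, (2) gives $Kv=kv$ at every pair of the $n+1$ points. Part 1 then follows from $Aw=\mathbf k(\theta)$.

Draw $r$ from $r\pi(dr)/\kappa$ and, independently, $\omega\sim\mathcal N(0,I)$. Set
$$p=e^{\mathrm i\sqrt r\langle\omega,\theta\rangle}-\sum_iw_ie^{\mathrm i\sqrt r\langle\omega,\theta_i\rangle}.$$
For a unit vector $v$, let $t=\langle\omega,v\rangle$. The Fourier representation of (1) gives
$$s^2=\kappa\,\mathbb E|p|^2+\sigma^2\|w\|^2,\qquad\|R_\theta v\|^2=\kappa\,\mathbb E[t^2|p|^2]+\sigma^2\|w\|^2.\tag{4}$$
Conditioning on $r$ and $\omega-tv$ and applying Lemma A.1, we obtain $\|R_\theta v\|^2\le22(n+1)s^2$.

Now let $\sigma>0$. The first claim of part 3 is contained in (4). Since $1\le|p|+\sqrt n\|w\|$, Cauchy–Schwarz and (4) give $1\le s^2(1/\kappa+n/\sigma^2)$. Inserting both bounds into $(1+\|w\|_1)^2\le2+2n\|w\|^2$ proves the second claim.

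Finally, let $x=2\ln(2+4n\kappa/\sigma^2)\ge1$. Then
$$\|R_\theta v\|^2\overset{(a)}\le xs^2+\kappa(1+\|w\|_1)^2\,\mathbb E(t^2-x)_+\overset{(b)}\le(x+2)s^2.$$
Step $(a)$ uses (4) and $|p|\le1+\|w\|_1$. Step $(b)$ uses part 3 and $\mathbb E(t^2-x)_+\le2e^{-x/2}$. This proves part 2. ∎

Let $\hat W_j\in\mathcal S_j$ be the unique vector with $O_i^*\hat W_j=g_i$ for all $i\le j$. Given $\mathcal F_j$, the process $W$ is Gaussian with mean $\langle\hat W_j,\cdot\rangle$, and its covariance is the projection onto $\mathcal S_j^\perp$. This standard fact follows by induction: given $\mathcal F_{j-1}$, the point $\theta_j$ is constant, so observing $g_j$ conditions a Gaussian process on $d$ fixed linear functionals.

**Lemma A.3 (Splitting the Posterior).** *Let $\alpha$ be the output of Algo. 1, and put $a=\sum_{i\le n}O_i\alpha_i$ and $b=\hat W_n-a$. Then $R_\theta^*a=\nu_n(\theta)-\mu_n(\theta)$ for all $\theta$, and $\|b\|^2$ is stochastically dominated by $\chi^2_{n(n-1)/2}$.*

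*Proof.* We have
$$R_\theta^*a=\sum_l\Big(K(\theta,\theta_l)-\sum_iw_i\big(K(\theta_i,\theta_l)+\sigma^2\delta_{il}I\big)\Big)\alpha_l.$$
The multiples of the identity cancel because $Aw=\mathbf k(\theta)$. What remains is $o_n(\theta)-\sum_iw_io_n(\theta_i)$, so Prop. 4.1 gives the first claim.

At step $j$, let $M_j=\sum_{i\le j}c_iO_i$. This is the residual operator of the first $j-1$ inputs at $\theta_j$, plus the fresh noise. By Lemma A.2(1), $M_j/\ell_j$ maps $V_j^\perp$ isometrically onto a subspace $\mathcal A_j\subset\mathcal S_j$ orthogonal to $\mathcal S_{j-1}$. Define $\mathcal B_j$ by the orthogonal decomposition
$$\mathcal S_j=\mathcal S_{j-1}\oplus\mathcal A_j\oplus\mathcal B_j.$$
Each step adds at most $d$ dimensions, so $\dim\mathcal B_j\le\dim V_j\le j-1$.

The projection of $\hat W_n$ onto $\mathcal A_j$ is
$$\ell_j^{-2}M_jP_jM_j^*\hat W_n\overset{(a)}=\ell_j^{-2}M_jP_j\big(g_j-\mu_{j-1}(\theta_j)\big)\overset{(b)}=\sum_{i\le j}O_i\,c_iP_jz_j.$$
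Step $(a)$ uses $O_i^*\hat W_n=g_i$. Step $(b)$ uses $\nu_{j-1}(\theta_j)-\mu_{j-1}(\theta_j)\in V_j$, from Prop. 4.1. By line 4 of Algo. 1, these projections sum to $a$.

Hence $b=\sum_jb_j$ is an orthogonal sum, where $b_j$ is the projection of $\hat W_j$ onto $\mathcal B_j$. The space $\mathcal B_j$ is determined by $\mathcal F_{j-1}$ and is orthogonal to $\mathcal S_{j-1}$. Given $\mathcal F_{j-1}$, the $\mathcal F_j$-measurable variable $\|b_j\|^2$ is therefore chi-squared with at most $j-1$ degrees of freedom. Pad it with independent squared Gaussians to exactly $j-1$ degrees. The padded variables are independent, and their sum is $\chi^2_{n(n-1)/2}$. ∎

We use the following tail bound from [14]: with probability at least $1-e^{-L}$,
$$\chi_D^2\le D+2\sqrt{DL}+2L\le2D+3L.\tag{5}$$

*Proof of Thm. 1.* We have $m_n(\theta)=D_\theta^*\hat W_n=\mu_n(\theta)+R_\theta^*\hat W_n$. By Lemma A.3, $m_n(\theta)-\nu_n(\theta)=R_\theta^*b$ for every $\theta$. Lemma A.2(2) and (5) finish the proof. ∎

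*Proof of Cor. 1.* Let $\theta$ be the target, and take $V$ and $s$ from Lemma A.2. For every $v$ we have $\langle\nabla F(\theta)-\mu_n(\theta),v\rangle=W(R_\theta v)$.

By Lemma A.2(1), the component of this error in $V^\perp$ is $\mathcal N(0,s^2I)$ given $\mathcal F_n$. Changing the estimator only shifts that component by an $\mathcal F_n$-measurable vector. Since $\dim V^\perp\ge d-n$, the lower bound follows. For $\nu_n$ the shift is zero, by Prop. 4.1.

Let $\mathcal B'$ be the projection of $R_\theta V$ onto $\mathcal S_n^\perp$, so $\dim\mathcal B'\le n$. Let $b'\in\mathcal B'$ represent $W$ on $\mathcal B'$. Given $\mathcal F_n$, it is a standard Gaussian vector in $\mathcal B'$. The components of the two errors in $V$ are
$$P_V(\nabla F-\mu_n)(\theta)=P_VR_\theta^*(\hat W_n+b'),\qquad P_V(\nabla F-\nu_n)(\theta)=P_VR_\theta^*(b+b').\tag{6}$$
The padding argument shows that $\|b+b'\|^2$ is dominated by $\chi^2_{n(n+1)/2}$. So $\|\nabla F(\theta)-\nu_n(\theta)\|^2/s^2$ is a sum of two terms, dominated by $\chi_d^2$ and $\lambda_n\chi^2_{n(n+1)/2}$ respectively. Taking expectations gives the bound on $\mathcal I(\nu_n)$. Applying (5) to each term gives the last claim. ∎

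### A.3 Proof of Theorem 2

As above, the component in $V^\perp$ contributes at most $1$ to $\mathcal I(\mu_n)$.

For part 1, the component in $V$ has mean square $\|R_\theta|_V\|_{\rm F}^2\le n\lambda_ns^2$.

For part 2, the increments of $\hat W_j$ are orthogonal, and each is conditionally standard Gaussian in at most $d$ dimensions. Thus $\mathbb E\|\hat W_n+b'\|^2\le nd+n\le2nd$. Now apply (6) and Lemma A.2(2).

For part 3, let $H=\sup_{\|x\|\le R}\|\nabla F(x)\|$. Under the RBF prior, second derivatives in unit directions have variance at most $3$. So for unit vectors $v,v'$,
$$\|D_xv-D_{x'}v'\|^2\le2\|v-v'\|^2+6\|x-x'\|^2.$$
The Sudakov–Fernique inequality says that a centered Gaussian process with smaller increments has a smaller expected supremum. Compare with $\sqrt2\langle v,\omega\rangle+\sqrt6\langle x,\omega'\rangle$, where $\omega,\omega'$ are independent standard Gaussian vectors. This gives $\mathbb EH\le(\sqrt2+\sqrt6R)\sqrt d$. The Gaussian Poincaré inequality gives $\operatorname{Var}H\le1$. Finally,
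$$\|\nabla F(\theta)-\mu_n(\theta)\|^2\le2(1+\|w\|_1)^2H^2+2\sigma^2\|w\|^2\sum_i\|\xi_i\|^2.$$
Apply Lemma A.2(3), divide by $ds^2$ and take expectations. ∎

### A.4 Proof of Theorem 3

We let the inputs coalesce, as in flat-limit interpolation [15]. The dimension stays fixed throughout. Put $J=\lfloor n/3\rfloor$ and $M=2J-1$.

**Representation.** Let $\phi(x)=(x^a/\sqrt{a!})_a\in\ell^2$, indexed by multi-indices $a$. Then $\langle\phi(x),\phi(y)\rangle=e^{\langle x,y\rangle}$, and
$$F(x)=e^{-\|x\|^2/2}\sum_aX_a\phi_a(x)$$
with independent standard Gaussians $X_a$. Differentiating gives $e^{\|x\|^2/2}\partial_1F(x)=\langle G,\phi(x)\rangle$, where
$$G_a=\sqrt{a_1+1}\,X_{a+\mathbf e_1}-\sqrt{a_1}\,X_{a-\mathbf e_1}.$$
Almost surely these series converge absolutely and define entire functions.

Let $\psi$ be the component of $\phi(\theta)$ orthogonal to $\phi(\theta_1),\dots,\phi(\theta_n)$. The weights $w(\theta)$ are the projection coefficients for the normalized features $e^{-\|x\|^2/2}\phi(x)$. Hence the first coordinate of the error gives
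$$\frac{\|\nabla F(\theta)-\mu_n(\theta)\|^2}{s_n^2(\theta)}\ge\frac{\langle G,\psi\rangle^2}{\|\psi\|^2}.\tag{7}$$

**First round.** Query $ih\mathbf e_1$ for $i=1,\dots,n-M$, and note that $n-M\ge J+1$. Let $Y_j=(X_{j\mathbf e_1+\mathbf e_b})_{b=2}^d\in\mathbb R^{d-1}$. The last $d-1$ coordinates of $e^{t^2/2}\nabla F(t\mathbf e_1)$ equal $\sum_jY_jt^j/\sqrt{j!}$. Polynomial interpolation therefore gives estimates $\tilde Y_0,\dots,\tilde Y_J$ that converge almost surely to $Y_0,\dots,Y_J$ as $h\to0$.

Let $\tilde Y_j^\perp$ be the component of $\tilde Y_j$ orthogonal to its predecessors, and define $Y_j^\perp$ in the same way. Since $J+1\le d-1$, the vectors $Y_0,\dots,Y_J$ are almost surely linearly independent, so $\tilde Y_j^\perp\to Y_j^\perp$. The estimates are also almost surely linearly independent, because their coordinates form $d-1$ independent nondegenerate Gaussian vectors in $\mathbb R^{J+1}$. Set $u_j=\sqrt{j+1}\,\tilde Y_{j+1}^\perp$ for $0\le j<J$. These vectors are nonzero and pairwise orthogonal.

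**Second round.** For $\Lambda>0$, define the curve
$$\gamma(t)=\Big(t,\;\Lambda\sum_{j<J}\sqrt{j!}\,u_j\,t^{M-j}\Big).$$
Query $\gamma(\varepsilon),\dots,\gamma(M\varepsilon)$ and name the target $\gamma((M+1)\varepsilon)$, where $0<(M+1)\varepsilon<h$.

Write $\phi(\gamma(t))=\sum_lT_lt^l$. Monomials of degree at least two in the last $d-1$ coordinates are $O(t^{2J})$ along $\gamma$, and $2J>M$. So for $l\le M$,
$$T_l=\delta_{l\mathbf e_1}/\sqrt{l!}+\Lambda p_l.$$
Here $\delta_a$ is a coordinate vector of $\ell^2$, and $p_l$ is supported on the indices $i\mathbf e_1+\mathbf e_b$ with $b\ge2$. With $j=i+M-l$, the $i$th block of $p_l$ is $\sqrt{j!/i!}\,u_j$ if $j<J$ and zero otherwise.

In particular, the blocks of $p_M$ are $u_0,\dots,u_{J-1}$. Since the $u_j$ are orthogonal, $p_M$ is orthogonal to $T_0,\dots,T_{M-1}$. It is also orthogonal to every $\phi(ih\mathbf e_1)$.

**Limits.** First let $\varepsilon\to0$. The divided differences of $\phi\circ\gamma$ converge to $T_0,\dots,T_M$, and their pairings with $G$ converge too. The vectors $\phi(ih\mathbf e_1)$ and $T_0,\dots,T_{M-1}$ are linearly independent. Indeed, on the coordinates $l\mathbf e_1$ with $M\le l<n$, the former give an invertible scaled Vandermonde matrix and the latter vanish. The projection coefficients therefore converge, and the right side of (7) tends to the same expression with $\psi$ replaced by
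$$\Lambda p_M+\varrho.$$
Here $\varrho$ is the component of $\delta_{M\mathbf e_1}/\sqrt{M!}$ orthogonal to those independent vectors.

Next let $\Lambda\to\infty$. The vector $\varrho$ has norm at most one. It lies in the span of the $\phi(ih\mathbf e_1)$ and of the $\delta_{l\mathbf e_1}$ and $p_l$ with $l\le M$. This finite-dimensional space does not depend on $\Lambda$, so $\langle G,\varrho\rangle$ stays bounded. The ratio thus tends to
$$\frac{\langle G,p_M\rangle^2}{\|p_M\|^2}=\frac{\big(\sum_{j<J}\langle u_j,\sqrt{j+1}\,Y_{j+1}-\sqrt j\,Y_{j-1}\rangle\big)^2}{\sum_{j<J}\|u_j\|^2}.$$

As $h\to0$, this tends to $\sum_{j=1}^Jj\|Y_j^\perp\|^2$. Applying Fatou's lemma to the three limits and using $d\ge3J$, we obtain
$$\sup\mathcal I(\mu_n)\ge\frac1d\sum_{j=1}^Jj(d-1-j)\ge\frac{2J-1}{3J}\cdot\frac{J(J+1)}2\ge\frac{J^2}3.\qquad∎$$

### A.5 Proofs of Theorem 4 and Corollary 2

Fix $N$ and let $d\to\infty$. Limits in $d$ are in probability. The indices $i,j$ range over $1,\dots,N$, and $A$ is the matrix of the first round, with diagonal entries $1+\sigma^2$ and other entries $1/e$.

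**Geometry.** The exact posterior mean after the first round is
$$m_N(x)=\sum_jk(x,\theta_j)\big(\alpha_j^*-\langle x-\theta_j,\alpha_j^*\rangle(x-\theta_j)\big),\tag{8}$$
where $\alpha^*$ is the least-norm solution of $\sum_j(K(\theta_i,\theta_j)+\sigma^2\delta_{ij}I)\alpha_j^*=g_i$.

By (2), this system splits. In each coordinate beyond the first $N$, the data form an independent $\mathcal N(0,A)$ vector, and $\alpha^*$ is $A^{-1}$ times that vector. The first $N$ coordinates have a law that does not depend on $d$. Hence
$$\langle g_i,g_j\rangle/d\to A_{ij},\qquad\langle g_i,\alpha_j^*\rangle/d\to\delta_{ij},\tag{9}$$
and the first $N+1$ coordinates of $g_i$ and $\alpha_j^*$ are $O_P(1)$.

Put $\Delta=2+\sigma^2-1/e$. The points converge, up to isometry, to a configuration of distinct points that is symmetric in the workers. For $i\ne j$,
$$\|\theta_{N+i}-\theta_i\|^2\to2+\sigma^2,\qquad\|\theta_{N+i}-\theta_{N+j}\|^2\to2\Delta,$$
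$$\|\theta_{N+i}-\theta\|^2\to(1-1/N)\Delta,\qquad\|\theta-\theta_j\|^2\to2+1/e+(\sigma^2-1/e)/N.$$
Let $\rho=e^{-\Delta/2}$ and $\tau=e^{-1/(2e)}$. Then $k(\theta_{N+i},\theta_i)\to\rho\tau$. Also $k(\theta,\theta_j)$ has a limit $q_N$ that does not depend on $j$, and $q_N\to\tau/e$ as $N\to\infty$.

**Means.** Let $Q$ project onto the orthogonal complement of $g_1,\dots,g_N$. Then $Q\alpha_j^*=O_P(1)$ and $Qu=u+o_P(1)$. By (3) and (9),
$$\langle\theta_{N+i}-\theta_j,\alpha_j^*\rangle/\sqrt d\to-\delta_{ij},\qquad\langle\theta-\theta_j,\alpha_j^*\rangle/\sqrt d\to-1/N.$$
Moreover, $Q(\theta_{N+i}-\theta_i)=Qu$ and $\frac1N\sum_jQ(\theta-\theta_j)=Qu$. Substituting into (8) gives
$$Qm_N(\theta_{N+i})/\sqrt d=\rho\tau\,u+o_P(1),\qquad Qm_N(\theta)/\sqrt d=q_Nu+o_P(1).\tag{10}$$

**Fluctuations.** Let $Z$ be a scalar Gaussian process with kernel $k$ on the limiting configuration. Write $Z_0$ for its value at the target, and $Z_i$ for its value at $\theta_{N+i}$ plus independent noise of variance $\sigma^2$. Let $\operatorname{Var}_1$ denote variance given similarly noisy values at the first-round inputs.

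Given $\mathcal F_N$, the residuals $\nabla F(\theta)-m_N(\theta)$ and $g_{N+i}-m_N(\theta_{N+i})$ are centered Gaussian vectors, each with covariance at most $(1+\sigma^2)I$. Their projections onto any $\mathcal F_N$-measurable space of bounded dimension are therefore $O_P(1)$. By (2), their coordinates orthogonal to all the inputs are independent and identically distributed, with the scalar posterior covariance. The law of large numbers and (10) now give
$$\frac1d\Big\|Q\Big(\nabla F(\theta)-\sum_iw_ig_{N+i}\Big)\Big\|^2\to\Big(q_N-\rho\tau\sum_iw_i\Big)^2+\operatorname{Var}_1\Big(Z_0-\sum_iw_iZ_i\Big).\tag{11}$$

Both sides are quadratic polynomials in $w$, and their coefficients converge. The limit has a positive definite quadratic part, because the RBF kernel is strictly positive definite. Hence the minima converge. The minimum on the left is $1/d$ times the minimum in the theorem. By symmetry and convexity, the minimum on the right is attained at $w_i=z/(\rho N)$ for some real $z$.

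**Many workers.** Let $\bar Z=\frac1N\sum_iZ_i$. The limiting distances give
$$\operatorname{Var}(\bar Z-\rho Z_0)=2\rho^2-2\rho^{2-1/N}+\frac{1+\sigma^2-\rho^2}N\le\frac{1+\sigma^2}N.\tag{12}$$
They also give, as $N\to\infty$,
$$\operatorname{Var}_1(Z_0)=1-\frac{Nq_N^2}{1+\sigma^2+(N-1)/e}\longrightarrow v:=1-\tau^2/e.$$
So the right side of (11), as a polynomial in $z$, tends to $\tau^2(1/e-z)^2+v(1-z)^2$. Its minimum tends to
$$\frac{\tau^2v}{\tau^2+v}\Big(1-\frac1e\Big)^2=0.1434\ldots>0.14.$$
This proves the first claim.

The variance $s_n^2(\theta)$ is the least mean squared error of a linear predictor in the scalar model. Using the predictor $\bar Z/\rho$ and (12), we get $s_n^2(\theta)\le(1+\sigma^2)/(\rho^2N)+o_P(1)$. The claim about $\nu_n$ then follows from Cor. 1 with $\delta=1/d$. ∎

*Proof of Cor. 2.* For $\sigma=0$, combine Thm. 2(2) with Thm. 3. For $\sigma>0$, the upper bound is Thm. 2(3). In (3) we have $\|\theta_{N+i}\|^2\to3+\sigma^2<R^2$, so projecting the queries onto the ball changes the strategy with probability $o(1)$. Thm. 4 then gives $\mathcal I(\mu_n)\ge(1-o(1))\,0.14\,N/C$. ∎
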